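# Hybrid Probabilistic Programs: A Succinctness Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid probabilistic programs (HPPs) may combine several assumptions about the dependence between events. We ask what this mixing adds to the power of small programs. We consider propositional programs over the seven standard strategies, with constants and variables as annotations, and identify five pairs of strategies that decide the question. If a set of strategies contains one of these pairs, then polynomial-size programs with atomic heads compute every monotone function in coNP/poly. If it contains none, then programs with at most two atoms per head need size $2^{k^{\Omega(1)}}$ to recognize unsatisfiable linear systems modulo 2 in $k$ unknowns. This bound is unconditional, and it allows unrestricted recursion and arbitrary real constants. It also holds for ground programs with two-atom heads over all seven strategies, whereas three-atom heads give polynomial size. We derive it from a lower bound for monotone real circuits whose gates may solve weighted matching problems on general graphs.

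## 1 Introduction

Suppose that two events each have probability at least $p$. If they are independent, their conjunction has probability at least $p^2$ and their disjunction at least $2p-p^2$. The first inference weakens the bound and the second strengthens it. A hybrid probabilistic program [2] can make both inferences, under different dependence assumptions, and can feed the results back through annotation variables.

Dekhtyar, Dekhtyar and Subrahmanian [1] studied programs without such variables. They showed that entailment is polynomial for atomic heads, reduces to generalized weighted matching for two-atom heads, and is NP-complete for three-atom heads. Here we ask which strategies allow a *small* program to express a given dependence of a query on input facts. We obtain two kinds of results.

First, suppose that a weakening and a strengthening operation can act on the same endpoint of an interval. We show that one recursively defined probability can then search through exponentially many truth assignments. Atomic heads suffice to express all of monotone coNP, and entailment becomes coNP-hard.

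Second, we show that otherwise, with at most two atoms per head, recursion can be replaced by a polynomial-size circuit with real-valued wires and weighted matching gates. We prove that such circuits need size $2^{k^{\Omega(1)}}$ for a function in P.

Section 2 fixes the language and states the dichotomy. Section 3 constructs the small programs. Section 4 turns the remaining programs into circuits, and Section 5 proves the circuit lower bound. Section 6 compares the results with earlier work.

## 2 Background

### 2.1 Programs and strategies

This subsection restates definitions from [1, 2]. A *basic formula* is an atom, or several distinct atoms joined by the connective of one strategy. A program is a finite set of clauses
$$B_0:\mu_0\leftarrow B_1:\mu_1\wedge\dots\wedge B_l:\mu_l,$$
where the $B_i$ are basic formulas and the $\mu_i$ are intervals. It belongs to $HPP_j$ if every head has at most $j$ atoms.

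Throughout, atoms are propositional, and each endpoint of an annotation is a constant in $[0,1]$ or a variable. A clause stands for all its instances with values in $[0,1]$, and $[a,b]$ is empty if $a>b$. A program without variables is *ground*.

We describe $[a,b]$ by its *lower side* $a$ and its *upper side* $1-b$. On either side, a larger number carries more information. Put
$$\mathrm{prod}(a,b)=ab,\qquad \mathrm{luk}(a,b)=\max(0,a+b-1),$$
$$\mathrm{psum}(a,b)=a+b-ab,\qquad \mathrm{bsum}(a,b)=\min(1,a+b).$$
We call prod and luk *losing*, and psum and bsum *gaining*.

The seven strategies of [1, Example 1] are conjunction and disjunction under independence, ignorance and positive correlation, and disjunction under negative correlation. They act as follows.

| side | inc | ind | igc | igd | pcc | pcd | ncd |
|---|---|---|---|---|---|---|---|
| lower | prod | psum | luk | max | min | max | bsum |
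| upper | psum | prod | max | luk | max | min | luk |

A *formula function* $h$ assigns a nonempty interval to each basic formula, regardless of the order of its atoms. On each side, writing $\circ$ for the operation of the connective $*$, it must satisfy:

- **Composition:** $h(F*G)\ge h(F)\circ h(G)$.
- **Decomposition:** $h(F)\ge h(F*G)$ if $\circ\in\{\mathrm{prod},\mathrm{luk},\min\}$.

It satisfies $F:\mu$ if $h(F)\subseteq\mu$. Models and entailment are then defined as usual.

### 2.2 Succinctness

**Definition 1.** A program $P$, with input atoms $A_1,A_2,\dots$ and a ground query, *computes* a Boolean function $f$ if the following holds for every input $u$. The program $P\cup\{A_i:[1,1]\leftarrow\ \mid u_i=1\}$ has a model, and it entails the query exactly when $f(u)=1$. The *size* is the number of atom occurrences in $P$ and the query.

Only monotone functions can be computed in this way. Our hard function $\mathrm{XOR}_k$ has one input bit for each equation over $\mathbb F_2$ in three of $k$ unknowns. Its value is 1 if the selected equations are unsatisfiable. It is monotone and belongs to P.

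**Definition 2.** A set of strategies is *mixed* if it provides a losing and a gaining operation on the same side. Equivalently, it contains one of
$$\{inc,ind\},\quad\{inc,ncd\},\quad\{igc,ind\},\quad\{igc,ncd\},\quad\{inc,igd\}.$$
A program *propagates* an operation on a side if some non-atomic body formula has that operation, and a variable endpoint, on that side. The program is *unmixed* if on neither side it propagates both a losing and a gaining operation.

Ground programs are unmixed, as are all programs over a set that is not mixed. The following is our main result.

**Theorem 1.** *Let $S$ be a set of the seven strategies.*

1. *Suppose that $S$ is mixed. Let $f$ be monotone, and let $C$ be a Boolean circuit, possibly with negations, such that $f(u)=1$ iff $C(u,w)=1$ for all $w$. Then an $HPP_1$ program over $S$ of size $O(|C|)$ computes $f$, where $|C|$ counts inputs and gates. In particular, $\mathrm{XOR}_k$ has programs of polynomial size.*
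2. *There is $c>0$ such that, for large $k$, every unmixed $HPP_2$ program computing $\mathrm{XOR}_k$ has size at least $2^{k^c}$. In particular, this holds for all $HPP_2$ programs over $S$ if $S$ is not mixed.*

## 3 Small Programs

### 3.1 Mixed strategies

Fix a side with a losing operation $\odot$ and a gaining operation $\boxplus$. The next lemma says that they can simulate addition near $1/2$.

**Lemma 1.** *Some term built from $\odot$, $\boxplus$ and rational constants satisfies*
$$\mathrm{Add}(\tfrac12+\alpha,\tfrac12+\beta)=\tfrac12+\alpha+\beta+O(\alpha^2+\beta^2).$$

*Proof.* In three cases, direct expansion verifies the following terms.

- For luk and bsum, take $(a\boxplus\frac14)\odot(b\boxplus\frac14)$.
- For prod and bsum, take $ab\boxplus ab$.
- For luk and psum, take $(a\boxplus b)\odot(a\boxplus b)$.

For prod and psum, let $q=ab\boxplus ab\boxplus ab$ and $r=q^2\boxplus q^2$. At $(\frac12,\frac12)$ the polynomial $r$ has value $r_0=0.556\ldots$, and both partial derivatives equal $r_1=1.299\ldots$. These numbers are rational. Put $\lambda=\frac12-r_0/r_1$. Then $\lambda>0$ and $\lambda+1/r_1<1$, so
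$$\lambda\boxplus\Big(r\odot\frac1{r_1(1-\lambda)}\Big)=\lambda+\frac r{r_1}$$
is a term with the required expansion. ∎

**Proof of Theorem 1(1).** Let $\sigma=(v,w)$ range over the $l$ input bits of $C$, and put
$$G(\sigma,u)=C(\sigma)\vee\bigvee_i(u_i\wedge\neg v_i).$$
Since $f$ is monotone, $f(u)=1$ iff $G(\sigma,u)=1$ for all $\sigma$. At the cost of a constant factor, we may assume that $G$ negates only bits of $\sigma$.

*Encoding assignments.* For $t\in[0,2^{l+2}]$, define
$$a_0=t-2^{l+1},\qquad a_{j+1}=|a_j|-2^{l-j}\quad(0\le j<l-1).$$
Read $\sigma$ as a vector of signs. Set $a_{l-1}=2\sigma_{l-1}$ and work backwards by $a_j=\sigma_j(a_{j+1}+2^{l-j})$. Induction gives $2\le\sigma_ja_j\le 2^{l+1-j}-2$. Hence some $t_\sigma\in(0,2^{l+2})$ has $\sigma_ja_j\ge2$ for all $j$.

The functions $a_j$ are not monotone in general. However, $p_j=t+a_j$ and $n_j=t-a_j$ can be computed by monotone operations:
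$$p_0=t+t-2^{l+1},\qquad n_0=2^{l+1},$$
$$p_{j+1}=\max(p_j,n_j)-2^{l-j},\qquad n_{j+1}=\min(p_j,n_j)+2^{l-j}.$$

In $G$, replace the positive and negative literals of bit $j$ by $p_j$ and $n_j$. Replace AND and OR by min and max, and replace $u_i$ by a very large positive or negative number according to its value. Call the output $g_u(t)$.

If $f(u)=1$, then $g_u(t)\ge t$ for every $t$. Indeed, choose $\sigma$ with $\sigma_ja_j\ge0$ for all $j$. Every true literal, and hence every true gate, has value at least $t$. Similarly, if $G(\sigma,u)=0$, then $g_u(t_\sigma)\le t_\sigma-2$.

*Passing to probabilities.* Represent a number $t$ by $\frac12+\delta t$, where $\delta=2^{-3l-c_0}$. Represent $u_i$ by the value 1 or 0, and use Add for additions, including those of negative constants. Each addition causes an error $O(\delta4^l)$ in units of $t$. A path contains $O(l)$ additions, each with at most one inexact argument. So for a large constant $c_0$ we compute $g_u(t)+1$ with error below $1/2$ on $[0,2^{l+2}]$.

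*The program.* We describe it for the lower side. Use an atom $X$ for $t$ and one atom for each gate.

- A constant is a fact.
- An operation is a clause $E:[V,1]\leftarrow(E_1*E_2):[V,1]$.
- A minimum is a clause $E:[V,1]\leftarrow E_1:[V,1]\wedge E_2:[V,1]$.
- A maximum is two copying clauses $E:[V,1]\leftarrow E_i:[V,1]$.

Copying also makes repeated arguments distinct. Add the fact $X:[\frac12,1]$, a clause copying the output gate to $X$, and
$$Q:[1,1]\leftarrow X:[\tfrac12+\delta2^{l+2},1].$$
The query is $Q:[1,1]$. On the upper side, annotate $X$ and the gates by $[0,V]$ and $[0,1-a]$ instead of $[V,1]$ and $[a,1]$, and read the inputs through clauses $A_i':[0,0]\leftarrow A_i:[1,1]$.

Any assignment of nonempty intervals to atoms extends by composition to a formula function. Giving $X$ and all gates the value 1 on the chosen side, and giving $Q$ and the inputs $[1,1]$, therefore yields a model.

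Suppose $f(u)=1$, and let $X$ represent $t$ in some model. Then $t\ge0$. If $t<2^{l+2}$, the clauses force $t\ge t+\frac12$, which is absurd. So the query holds.

Suppose $f(u)=0$, and choose $\sigma$ with $G(\sigma,u)=0$. Let $X$ represent $t_\sigma$, give the gates their computed values, and give $Q$ the interval $[0,1]$. This is a model in which the query fails. ∎

### 3.2 Ground programs with three-atom heads

For comparison, the usual NP-hardness reduction gives small ground programs.

**Theorem 2.** *Let $f$ be monotone, with $f(u)=1$ iff $C(u,w)=1$ for some $w$. Then a ground $HPP_3$ program over $\{inc\}$ of size $|C|^{O(1)}$ computes $f$.*

*Proof.* Convert $C$ to a 3-CNF and apply the reduction to 3-dimensional matching in [5, Theorem 3.2]. This gives a system of triples on $3q$ elements. Choose a "true" triple $t_i$ from the truth-setting component of each input variable. The vectors recording which $t_i$ occur in an exact cover are precisely the members of $f^{-1}(1)$.

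Regard elements as atoms and triples as *inc*-conjunctions. Write $t_i:[\frac12,1]\leftarrow A_i:[1,1]$, and make every other triple a fact annotated $[\frac12,1]$. Composition and Decomposition give the conjunction of all elements the best lower bound $2^{-j}$, where $j$ is the least number of available triples covering them (compare [1, Lemma 1]). Query this conjunction with $[2^{-q},1]$. The query holds iff some $v\le u$ has $f(v)=1$. The function that is constantly $[1,1]$ is a model. ∎

## 4 From Unmixed Programs to Circuits

**Definition 3.** A *matching circuit* is an acyclic circuit with Boolean inputs, real-valued wires and two kinds of gates. A *binary gate* is any nondecreasing function $\mathbb R^2\to\mathbb R$. A *matching gate* is a multigraph that has a perfect matching, with one incoming wire for each edge. It returns the maximum total value of a perfect matching. The size of the circuit is its number of wires.

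The aim of this section is the following simulation.

**Theorem 3.** *A function computed by an unmixed $HPP_2$ program is computed by a matching circuit of size polynomial in the size of the program and the number of inputs.*

### 4.1 The least model

Consider a consistent program with $r$ clauses. For each clause $C$ and each side, introduce an unknown $a_C\in[0,1]$, the bound that $C$ imposes on its head.

Fix a side and a formula $F$. A *block* of $F$ is one atom or a pair of its atoms. The value $\beta(a)$ of a block is the maximum of 0 and the following unknowns.

- For a pair, take the $a_C$ whose head is that pair, joined by the connective of $F$.
- For an atom, take the $a_C$ whose head is that atom, or contains it and obeys Decomposition on this side.

Let $\mathrm{val}_F(a)$ be the maximum, over partitions of $F$ into blocks, of the composition of the block values.

The function val satisfies Composition, since partitions can be joined. It satisfies Decomposition, since for prod, luk and min, restricting a partition to fewer atoms cannot lower its value. Each of its bounds is forced by these two rules. So it is the least function that obeys them and gives each head at least the value $a_C$.

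Let the *guard* $\gamma_C(a)\in\{0,1\}$ say whether val satisfies some instance of the body of $C$. It is a conjunction of monotone tests. A constant endpoint gives a threshold test. A variable used as the lower endpoint of $F$ and the upper endpoint of $G$ requires these two side values to sum to at least 1.

When the guard holds, the strongest instance imposes a bound $\mathrm{out}_C(a)$ on each side. For a constant head endpoint, this bound is constant. For a variable endpoint, it is the minimum of $\mathrm{val}_F(a)$ over the body formulas carrying that variable on that side, with $\min\emptyset=1$.

Let $a^\circ$ be the least fixpoint of $a\mapsto(\gamma_C(a)\,\mathrm{out}_C(a))_C$. The head values of any model form a pre-fixpoint, so $\mathrm{val}(a^\circ)$ lies below every model. Its intervals are therefore nonempty, and it is the least model.

**Algorithm LFP-U.**
Input: a consistent unmixed $HPP_2$ program with $r$ clauses.
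Output: the vector $a^\circ$.

1. Set $\Gamma_C:=0$ for every clause $C$.
2. Repeat $r+1$ times:
   - On each side, compute the least fixpoint $a$ of $\Phi(a)=(\Gamma_C\,\mathrm{out}_C(a))_C$.
   - Set $\Gamma_C:=\gamma_C(a)$ for every $C$.
3. Return $a$.

The vectors $\Gamma$ increase, and $a\le a^\circ$ throughout. Since $\Gamma$ can change at most $r$ times, the output is $a^\circ$.

### 4.2 Removing recursion

Plain iteration of $\Phi$ need not terminate. We now compute its least fixpoint $a^*$ on one side in polynomially many monotone steps.

**Case 1: no gaining operation is propagated.** We use Knuth's argument [6]. Each coordinate of $\Phi$ is a maximum of monotone terms, and each term is at most every unknown occurring in it.

Iterate from 0. If a coordinate increases at step $i>1$, then an argument of the responsible term increased at step $i-1$, to a value at least as large. Tracing backwards gives $i$ increases whose values are nonincreasing in time. They must concern distinct coordinates. Thus $r$ iterations reach $a^*$.

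**Case 2: no losing operation is propagated.** The support of $\Phi(a)$ now depends only on the support of $a$. So $r$ iterations determine the support of $a^*$. Call a block *positive* if $\beta(a^*)>0$.

Introduce a second vector $b$. For $F$ with a gaining operation, replace $\mathrm{val}_F(a)$ by the maximum of:

- the block values $\beta(a)$;
- for each partition with at least two positive blocks, the composition of $\beta(b)$ over its positive blocks.

This defines a map $\Phi(a,b)$. For fixed $b$ it falls under Case 1. Let $\Theta(b)$ be its least fixpoint in $a$.

We have $\Phi(a^*,a^*)=a^*$, and $\Phi(a)\le\Phi(a,a^*)$ whenever $a\le a^*$. The first fact gives $\Theta(a^*)\le a^*$. The second then makes $\Theta(a^*)$ a pre-fixpoint of $\Phi$. Hence $\Theta(a^*)=a^*$.

**Lemma 2.** *Starting from the all-ones vector, $r$ iterations of $\Theta$ reach $a^*$.*

*Proof.* All iterates are at least $a^*$. Let $0\le\theta<1$, and suppose $b\ge a^*$ agrees with $a^*$ wherever $a^*<\theta$. We show that $\Theta(b)$ agrees with $a^*$ wherever $a^*\le\theta$. Applying this to the values of $a^*$ in increasing order proves the lemma.

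Obtain $a'$ from $a^*$ by raising every value above $\theta$ to 1. It suffices to show $\Phi(a',b)\le a'$. For this we check that a formula with $\mathrm{val}_F(a^*)\le\theta$ has the same value at $(a',b)$.

If $F$ is an atom, or its operation is min or max, then $\mathrm{val}_F$ commutes with the raising. Suppose the operation is gaining. All block values are at most $\theta$, so they are unchanged at $a'$. In a partition with at least two positive blocks, the composition is below 1, so it strictly exceeds each block value. These block values are therefore below $\theta$ and are unchanged at $b$. ∎

**Proof of Theorem 3.** Treat each input fact as a clause with guard $u_i$, and unroll the algorithm. All steps are monotone, including their dependence on $\Gamma$ and on the bits marking positive blocks. The requirement of two positive blocks is handled by trying every two disjoint blocks and optimizing over the remaining atoms. It remains to compute a best partition by a matching gate.

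Each wire takes finitely many values. On a finite set of values, and for a bounded number of arguments, each operation has the form $\psi(\sum_i w(a_i))$ with $\psi$ and $w$ nondecreasing. For prod, luk, psum and bsum, take $w(a)$ to be $\log a$, $a-1$, $-\log(1-a)$ and $a$, replacing infinities by finite numbers of sufficiently large magnitude. For min and max, take geometrically separated negative and positive weights, respectively.

Now take vertices $A$ and $A'$ for each atom. Give $AA'$ the weight of the block $\{A\}$, give $AB$ the weight of $\{A,B\}$, and give $A'B'$ weight 0. The weights of perfect matchings are exactly the weights of partitions. ∎

The following consequence uses the cost model of [1], in which compositions take unit time. We count comparisons in the same way.

**Corollary 1.** *Entailment for consistent $HPP_1$ programs over $S$ is coNP-hard if $S$ is mixed. Otherwise it takes polynomial time in the unit-cost model.*

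*Proof.* The program of Section 3.1 has constants of $O(l)$ bits and is constructed in polynomial time. With no inputs $u$, it decides whether $C$ is a tautology. For the second statement, run LFP-U. With atomic heads, the partition into single atoms is optimal. ∎

## 5 The Lower Bound for Matching Circuits

Together with Theorem 3, the next result proves Theorem 1(2).

**Theorem 4.** *Matching circuits computing $\mathrm{XOR}_k$ have size $2^{\Omega(k^{1/120})}$.*

We construct a linear functional that treats an unsatisfiable system as if it had solutions. The main difficulty is to make it respect the odd-set inequalities of the matching polytope exactly.

### 5.1 The hard inputs

We start with the standard local distributions for parity constraints [8]. For large $n$ divisible by 3, take a connected cubic expander with $n$ edges and $\nu$ vertices. For some $D=\Omega(n)$, every set of between $\nu/3$ and $2\nu/3$ vertices has more than $D$ boundary edges. Put an unknown on each edge and prescribe the parity at each vertex, with odd total. This system is unsatisfiable.

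Let $I$ be a set of at most $D$ edges. The vertex sets of size below $\nu/3$ with boundary inside $I$ are closed under symmetric difference, by expansion. Their summed equations form a linear space, which by connectivity does not contain $0=1$. Let $\pi$ be the uniform distribution on its solutions in $\{0,1\}^I$. The equations supported on $J\subseteq I$ are exactly those defined for $J$, so these distributions have consistent marginals.

Call $\alpha\in\{0,1\}^I$ *live* if $\pi(\alpha)>0$. A live assignment has $\pi(\alpha)\ge2^{-|I|}$ and satisfies every vertex equation within $I$. Writing $\chi_I$ for the Fourier characters, put
$$p=\sum_{|I|\le D}\mathbb E_\pi[\chi_I]\,\chi_I .$$
Then $|p|\le2^n$, and $\mathbb E[pg]=\mathbb E_\pi[g]$ whenever $g$ depends on at most $D$ coordinates.

Fix the parameters
$$m=n^{11},\quad\kappa=n^9,\quad N=2^{n^{0.2}},\quad \varepsilon=2^{-n},$$
$$s=\lceil n^{0.5}\rceil,\quad K=144s,\quad d=\lceil n^{0.8}\rceil,\quad d'=\lceil n^{0.9}\rceil.$$
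Choose $n$ maximal with $nm\le k$, and use the *cells* of $[n]\times[m]$ as unknowns.

A *pattern* is a set of cells with at most one in each row. We identify an assignment to a pattern with an assignment to its rows. Let $X$ be the set of patterns of size $n$. Let $Y$ be the set of assignments to all cells, with uniform measure $\mu$. Write $[\tau,\alpha]$ for the subcube on which the pattern $\tau$ takes the values $\alpha$.

Each $x\in X$ gives a 1-input of $\mathrm{XOR}_k$, namely the copy of our system on $x$. Each $y\in Y$ gives a 0-input, namely all equations that $y$ satisfies.

### 5.2 Spread sets

A random set $\xi$ is *$q$-spread* if $\Pr[\sigma\subseteq\xi]\le q^{-|\sigma|}$ for all $\sigma$. The first two lemmas are standard tools [9, 13, 15].

**Lemma 3.** *Let $X'\subseteq X$ have density above $2^{-j}$, and let all its members contain $\rho$. There is a pattern $\tau\supseteq\rho$ with $|\tau|\le j$ such that $X'_\tau=\{x\in X':\tau\subseteq x\}$ has at least $\kappa^{-j}|X'|$ members, and $x\setminus\tau$ is $\kappa$-spread for uniform $x\in X'_\tau$.*

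*Proof.* Choose $\tau\supseteq\rho$ maximizing $\kappa^{|\tau|}|X'_\tau|$. Maximality gives spreadness. The two bounds follow from $|X'|\le\kappa^{|\tau|}|X'_\tau|\le(\kappa/m)^{|\tau|}|X|$. ∎

We identify a set with its indicator function and write $\mathrm{dev}(R,\xi)=\sum_{\emptyset\ne\sigma\subseteq\xi}|\widehat R(\sigma)|$. Fixing coordinates within $\xi$ changes the measure of $R$ by at most this amount.

**Lemma 4.** *Let $R$ be a subset of a Boolean cube that is empty or has measure at least $2^{-n^3}$. Let $\xi$ be $n^7$-spread, with $|\xi|\le n^2$. Then for $j\ge1$,*
$$\mathbb E\sum_{\sigma\subseteq\xi,\ |\sigma|\ge j}|\widehat R(\sigma)|\le3n^{-j}\mu(R).$$

*Proof.* Hypercontractivity [9] states that $\sum_\sigma t^{-|\sigma|}\widehat R(\sigma)^2\le\|R\|_{1+1/t}^2$ for $t\ge1$. For $t=n^3$ the right side is at most $4\mu(R)^2$. By Cauchy–Schwarz, the sets of size $i$ contribute at most
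$$(n^{2i})^{1/2}\,\big(4n^{3i}n^{-7i}\mu(R)^2\big)^{1/2}=2n^{-i}\mu(R).$$
Sum over $i\ge j$. ∎

Suppose that a set $B(y)$ is given for each $y\in Z$. For a pair $e$, let $Z_e$ consist of the $y\in Z$ such that $B(y)$ contains exactly one element of $e$. We say that $B(y)$ *separates* $e$.

The next lemma is the key step. If many different subcubes make pairs rarely separated, then many pairs are rarely separated without any conditioning.

**Lemma 5.** *Let $Z$ be a subset of a Boolean cube with $\mu(Z)\ge\varepsilon$, and let $K<|T|\le N$. Let $\xi$ be $n^8$-spread with $|\xi|\le n$. Suppose that each value of $\xi$ comes with a perfect matching $M(\xi)$ on $T$ and assignments $z_e\in\{0,1\}^\xi$ such that*
$$\sum_{e\in M(\xi)}\mu(Z_e\mid[\xi,z_e])\le3\mu(Z).$$
*Then some matching $J$ on $T$ has $|J|\ge|T|/K$ and $\sum_{e\in J}\mu(Z_e)\le\frac23\mu(Z)$.*

*Proof.* Put $\eta=12\mu(Z)/|T|$. Call an edge of $M(\xi)$ *cheap* if its term in the sum is at most $\eta$. At least $|T|/4$ edges are cheap.

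Sample $\xi_1,\dots,\xi_s$ independently, and give $M(\xi_i)$ colour $i$. The set $U_i=\bigcup_{j\ne i}\xi_j$ is $(n^8/s)$-spread and independent of $\xi_i$. Call a cheap edge $e$ of colour $i$ *stable* if each of the sets $R=Z_e$ and $R=Z_e\cap[\xi_i,z_e]$ satisfies
$$\mu(R)<2^{-n^3}\quad\text{or}\quad\mathrm{dev}(R,U_i)\le\mu(R)/2.$$
Given $\xi_i$, a cheap edge is unstable with probability at most $12/n$, by Lemma 4. The samples are pairwise disjoint with probability $1-o(1)$. Fix disjoint samples with at least $s|T|/5$ stable edges.

For a stable edge $e$ of colour $i$, and a subcube $Q$ fixing coordinates within $U_i$,
$$\mu(Z_e\mid[\xi_i,z_e]\cap Q)\le\max(\tfrac32\eta,\,2^{sn-n^3})\le2\eta.\tag{1}$$
Call a stable edge *long* if $\mu(Z_e)>4s\eta$. For a long edge, stability also gives $\mu(Z_e\mid Q)>2s\eta$.

Suppose that long edges $e_1,\dots,e_l$ of distinct colours form a cycle, where $l=2$ is allowed. Let $Q$ be the intersection of the subcubes attached to $e_2,\dots,e_l$. A set that separates $e_1$ separates another edge of the cycle. So (1) gives $\mu(Z_{e_1}\mid Q)\le2s\eta$, a contradiction.

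The long edges thus form a properly edge-coloured simple graph with no cycle of distinct colours. Janzer and Sudakov [10, Theorem 1.8] proved that such a graph on $v$ vertices, for large $v$, has fewer than $8v(\log v)^2$ edges. Here this is $o(s|T|)$. Hence some colour has at least $|T|/6$ stable edges that are not long. Let $J$ consist of $\lceil|T|/K\rceil$ of them. Then
$$\sum_{e\in J}\mu(Z_e)\le(2|T|/K)\cdot4s\eta=\tfrac23\mu(Z).\qquad∎$$

### 5.3 A functional that respects odd sets

An *odd system* $(V,Z,B)$ consists of a set $V$ of even size at most $N$, a set $Z\subseteq Y$, and an odd-sized set $B(y)\subseteq V$ for each $y\in Z$. Say that $x$ *kills* $R\subseteq Y$ if, for some $\tau\subseteq x$ with $|\tau|\le d'$, the set $R$ misses $[\tau,\alpha]$ for every live $\alpha$.

**Lemma 6.** *Let at most $N$ subsets of $Y$ and at most $N$ odd systems be given. There are a set $X^g\subseteq X$ of density at least $1-1/N$ and linear functionals $L_x$ on $\mathbb R^Y$, for $x\in X^g$, with these properties.*

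*(a) Each given set $R$ has $L_x(R)\ge0$, with equality if $x$ kills $R$.*

*(b) For each given system and each perfect matching $M$ on $V$, we have $\sum_{e\in M}L_x(Z_e)\ge L_x(Z)$.*

*(c) Let a given set $R\subseteq[\tau,\alpha]$ have $\mu(R)\ge1/N$, where $|\tau|\le d'$ and $\alpha$ is live. If a random $x\in X^g$ always contains $\tau$, and $x\setminus\tau$ is $n^8$-spread, then $L_x(R)>0$ with positive probability.*

*Proof.* **Step 1: trees.** We grow a tree for each system while shrinking a set $Y^*$, initially $Y$. Write $R^*=R\cap Y^*$.

A node is a tuple $(\rho,\alpha,Z,T)$. Here $Z\subseteq[\rho,\alpha]$, the set $T\subseteq V$ has even size, and $|B(y)\cap T|$ is odd for all $y\in Z$. The root has empty $\rho$, the given $Z$, and $T=V$.

A node with $|\rho|<d$ has an *extension child* for each cell in an unused row and each value of that cell. This child enlarges $(\rho,\alpha)$ and restricts $Z$ accordingly. Extension children are created together with their parent.

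The *listed sets* of a node are the subsets of $Z$ defined by a condition on the membership of at most three elements of $V$ in $B(y)$. The given sets are also listed, with empty $\rho$. Apply the following operations until neither is possible.

- **Prune.** If $R$ is listed, $|\tau|\le d'$ and $0<\mu(R^*\cap[\tau,\beta])<\varepsilon$, delete $R\cap[\tau,\beta]$ from $Y^*$.
- **Split.** Take a node not yet split, with $\mu(Z^*)\ge\varepsilon$. Suppose that $J$ is a matching on $T$ with $|J|\ge|T|/K$, and that $Z'=Z\setminus\bigcup_{e\in J}Z_e$ contains at least a third of $Z^*$. Add the *shrinking child* $(\rho,\alpha,Z',T\setminus\bigcup J)$ and the *remainder child* $(\rho,\alpha,Z\setminus Z',T)$.

A path has at most $d$ extension steps. It has at most $K\ln N=O(n^{0.7})$ shrinking steps, because each multiplies $|T|$ by at most $1-2/K$ and leaves $T$ nonempty. It has at most $2n$ remainder steps, because each multiplies $\mu(Z^*)$ by at most $2/3$, and pruning only lowers measures.

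Describe a path by its other steps and the lengths of its runs of remainder steps. This shows that there are $n^{O(d)}$ nodes and listed sets. The process therefore stops, and $\mu(Y\setminus Y^*)\le n^{O(d')}\varepsilon<1/N$.

**Step 2: exact zeros.** Let $W$ be spanned by the functions $R^*\chi_\sigma$, where $R$ is listed and $\sigma$ is a pattern of size at most $n-D/2$. Let $\Pi$ be the orthogonal projection onto $W$. The characters $\chi_x$ are orthonormal, so
$$\sum_{x\in X}\|\Pi\chi_x\|_2^2\le\dim W\le n^{O(d)}2^nm^{n-D/2}.$$
Call $x$ *regular* if $\|\Pi\chi_x\|_2\le n^{-D}$. All but a fraction $2^{-n}$ of $X$ is regular. Writing $y_x$ for the restriction of $y$ to $x$, define
$$L_x(f)=\mathbb E_y\big[f\,1_{Y^*}\,p(y_x)\,\chi_x\,(\chi_x-\Pi\chi_x)\big].$$

If $\alpha$ is not live and fixes at most $d'\le D/2$ coordinates, then $1_\alpha p$ has no Fourier coefficient of degree at most $D/2$. Hence $1_\alpha p\chi_{[n]}$ has degree at most $n-D/2$. So if $R$ is listed and $x$ kills $R^*$, then $R^*p(y_x)\chi_x\in W$, and
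$$L_x(R)=0.\tag{2}$$

**Step 3: estimates.** Let $R$ be listed and $|\tau|\le d'$. Let $R_\beta$ be the restriction of $R^*$ to the cube $[\tau,\beta]$, and put $v=\sum_\beta\pi(\beta)\mu(R_\beta)$. Let $x\supseteq\tau$ be a random regular pattern with $x\setminus\tau$ being $n^8$-spread. We claim that with probability at least $1/2$,
$$\sum_\beta\pi(\beta)\,\mathrm{dev}(R_\beta,x\setminus\tau)\le\frac v{10}\quad\text{and}\quad|L_x(R)-v|\le\frac v5.\tag{3}$$

If $v=0$, use (2). Otherwise pruning ensures $v\ge\varepsilon$. It also ensures that Lemma 4 applies to every $R_\beta$, so the first inequality fails with probability at most $30/n$.

By regularity, $L_x(R)$ differs by at most $2^nn^{-D}=o(\varepsilon)$ from
$$\mathbb E[R^*p(y_x)]=\sum_\beta\sum_{\sigma\subseteq x\setminus\tau}\mathbb E[p1_\beta\chi_\sigma]\,\widehat{R_\beta}(\sigma).$$
The terms with $\sigma=\emptyset$ sum to $v$. For $|\sigma|\le D/2$ we have $|\mathbb E[p1_\beta\chi_\sigma]|\le\pi(\beta)$, so the first inequality controls the other terms of this size. By Lemma 4, the remaining terms have expected absolute sum at most $3\cdot2^{d'+n}n^{-D/2}=o(\varepsilon)$. This proves the claim.

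Call a regular $x$ *good* if, for every listed $R$ whose $(\rho,\alpha)$ has $\rho\subseteq x$, some extension $z\in\{0,1\}^x$ of $\alpha$ satisfies
$$L_x(R)\ge\tfrac12\pi(\alpha)\,\mu(R^*\mid[x,z]).\tag{4}$$

Condition (3) for any $\tau\supseteq\rho$ implies (4). Indeed, $L_x(R)\ge0.8v$, which suffices if $\pi(\alpha)=0$. Otherwise averaging gives an extension $\beta$ of $\alpha$ with
$$\pi(\alpha)\big(\mu(R_\beta)+\mathrm{dev}(R_\beta,x\setminus\tau)\big)\le1.1v,$$
and any $z$ extending $\beta$ works.

The regular patterns violating (4) for one set therefore have density at most $2^{-d'}$. Otherwise Lemma 3 would give a spread family of them, contradicting the claim. By a union bound, all but a fraction $N^{-2}$ of $X$ is good. Good patterns satisfy (a). Property (c) follows from (3), since there $R^*\ne\emptyset$ and so $v>0$.

**Step 4: odd sets.** For a node $\omega=(\rho,\alpha,Z,T)$, let $\mathrm{Bad}(\omega)$ consist of the good $x\supseteq\rho$ for which some perfect matching $M$ on $T$ has
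$$\sum_{e\in M}L_x(Z_e)<L_x(Z).\tag{5}$$
We show that the bad set of each root has density below $N^{-3}$. Removing these sets from the good patterns then gives $X^g$.

Suppose $x$ is bad at $\omega$. If $|\rho|<d$, then for each cell of $x\setminus\rho$, linearity makes $x$ bad at one of the two corresponding extension children.

If $\omega$ is split, then $x$ is bad at one of the two children of the split. Indeed, (5) holds on $Z'$ or on $Z\setminus Z'$. In the first case, $e\mapsto L_x(Z'_e)$ vanishes on $J$, and it obeys the triangle inequality because $L_x$ is nonnegative on the listed sets. Shortcutting the paths of $M\cup J$ gives a perfect matching on $T\setminus\bigcup J$ of no greater cost.

Now suppose that the bad set of a root has density at least $N^{-3}$. For a node of its tree reached by $i$ shrinking and $j$ remainder steps, put
$$\Psi(\omega)=|\mathrm{Bad}(\omega)|\,(2\kappa)^{|\rho|}\,n^i\,(1-1/n)^{-j}.$$
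Choose a deepest node $\omega$ maximizing $\Psi$. It is not split, since one child of a split has at least as large a value. Comparison with the root gives
$$|\mathrm{Bad}(\omega)|\ge|X|\,n^{-d}(2\kappa)^{-|\rho|}.$$

For uniform $x\in\mathrm{Bad}(\omega)$, the set $x\setminus\rho$ is $\kappa$-spread. To see this, take a pattern $\sigma$ in the unused rows.

- If $|\rho|+|\sigma|\le d$, the bad patterns containing $\sigma$ are bad at one of $2^{|\sigma|}$ descendants. By maximality, each descendant has at most $(2\kappa)^{-|\sigma|}|\mathrm{Bad}(\omega)|$ bad patterns.
- Otherwise, $\Pr[\sigma\subseteq x]\le\kappa^{-|\sigma|}n^d(2\kappa/m)^{|\rho|+|\sigma|}\le\kappa^{-|\sigma|}$.

By (4) and (5), a bad $x$ has $L_x(Z)>0$. So by (2), $\alpha$ is live and $Z^*$ is nonempty, whence $\mu(Z^*)\ge\varepsilon$. Also $|T|\ge4$, since for $|T|=2$ the two sides of (5) are equal.

Among any three elements of $T$, some pair is unseparated on a third of $Z^*$. If $|T|\le K$, this pair would permit a split. Hence $|T|>K$.

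Put $\mu_0=\mu(Z^*\mid[\rho,\alpha])$. By (3), at least half of the bad patterns have $L_x(Z)\le1.2\,\pi(\alpha)\mu_0$. For each of them, (4) and (5) give extensions $z_e$ of $\alpha$ with
$$\sum_{e\in M}\mu(Z_e^*\mid[x,z_e])\le2.4\,\mu_0.$$
On these patterns, $x\setminus\rho$ is still $n^8$-spread. Lemma 5, applied to $Z^*$ inside $[\rho,\alpha]$, gives a matching $J$ that permits a split. This contradicts the termination of Step 1. ∎

### 5.4 Proof of Theorem 4

Suppose that a circuit of size at most $2^{n^{0.1}}$ computes $\mathrm{XOR}_k$. Write $g(x)$ and $g(y)$ for the values of an input or gate $g$ on the inputs of Section 5.1. Put $d_0=\lceil n^{0.15}\rceil$, and call $[\tau,\alpha]$ *large* if $|\tau|\le d_0$.

*Rounding.* Process the inputs and gates in topological order, keeping a set $Y'$, initially $Y$. For each large subcube $Q$, let $q(g,Q)$ be the least number $q$ such that
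$$\mu\{y\in Y'\cap Q:g(y)\le q\}\ge1/N.$$
Then delete from $Y'$ every $y$ with $g(y)<q(g,Q)$ for some large $Q\ni y$. The total measure deleted is at most $n^{O(d_0)}/N=o(2^{-d_0})$, so these numbers always exist. Define
$$\tilde g(x)=\max_{\tau\subseteq x,\ |\tau|\le d_0}\ \min_{\alpha\text{ live}}\ q(g,[\tau,\alpha]).$$

Every input satisfies $g(x)\le\tilde g(x)$, because live assignments satisfy the vertex equations. The output violates this inequality for every $x$. Hence some gate $g$ is the first violation for a set $X'\subseteq X$ of density above $2^{-d_0}$.

Apply Lemma 3 to obtain $\tau$ and $X'_\tau$. The latter has density at least $(2\kappa)^{-d_0}\ge2/N$. Choose a live $\alpha$ minimizing $\theta=q(g,[\tau,\alpha])$. With $Y'$ taken just before $g$ is processed, put
$$Z=\{y\in Y'\cap[\tau,\alpha]:g(y)\le\theta\}.$$
Then $\mu(Z)\ge1/N$, and every $x\in X'_\tau$ has $g(x)>\theta$.

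Whatever sets and systems we give to Lemma 6 along with $Z$, at least half of $X'_\tau$ lies in $X^g$. So (c) provides an $x\in X'_\tau\cap X^g$ with
$$L_x(Z)>0.\tag{6}$$
For each argument $g_e$ of $g$, let $\tau_e\subseteq x$ attain $\tilde g_e(x)$. If $y\in Z$ is live on $\tau_e$, then
$$g_e(y)\ge\tilde g_e(x)\ge g_e(x).\tag{7}$$

*Binary gates.* If some $y\in Z$ were live on $\tau_1\cup\tau_2$, then (7) would give $g(y)\ge g(x)>\theta$. So $x$ kills $Z$, contradicting (6).

*Matching gates.* Replace each edge $e$ by parallel edges $(e,\lambda)$ of weight $\lambda$, one for each value $\lambda=q(g_e,Q)$. The resulting graph $H$ has $\ell=n^{O(d_0)}$ edges. Call $(e,\lambda)$ *absent* at $y$ if $g_e(y)<\lambda$. Call a perfect matching *heavy* if its weight exceeds $\theta$. At every $y\in Z$, each heavy matching has an absent edge.

Every threshold function of $\ell$ Boolean variables has an integer representation with numbers of $O(\ell\log\ell)$ bits [12]. Choose such integers $w_e$ and $w_0$, so that $M$ is heavy iff $w(M)\ge w_0+1$. Put $\Lambda=|w_0|+\sum_e|w_e|$. For an edge $e$ of $H$, let $A_e$ be the set of $y\in Z$ at which it is absent. For all $y\in Z$ and all perfect matchings $M$,
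$$F_y(M):=w_0-w(M)+\Lambda\sum_{e\in M}A_e(y)\ge0.$$

By Edmonds' theorem [11], the perfect matching polytope is defined by nonnegativity, the degree equations, and the requirement that the boundary $\partial B$ of each odd vertex set carry weight at least 1. Farkas' lemma therefore gives an identity, valid for all perfect matchings $M$,
$$\Delta(y)F_y(M)=c_0(y)+\sum_{e\in M}c_e(y)+\sum_{j\le\ell+1}c'_j(y)\big(|M\cap\partial B_j(y)|-1\big),\tag{8}$$
with odd sets $B_j(y)$, nonnegative coefficients and $\Delta(y)>0$. Here Carathéodory's theorem lets us use linearly independent functions of $M$, of which there are at most $\ell+1$. By Cramer's rule, we may take $\Delta(y)$ and all coefficients to be integers below $2^b$, where $b=\ell^{O(1)}$. Extend these functions by 0 outside $Z$.

Give Lemma 6 the sets $Z$ and $A_e$, and the supports of all binary digits of
$$c_0,\qquad c_e,\qquad\Delta-1_Z,\qquad(2^b-\Delta)1_{A_e}.$$
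For each digit of each $c'_j$, give it the odd system formed by the vertices of $H$, the support of that digit, and $B_j$. These are $\ell^{O(1)}\le N$ objects, and none depends on $x$.

Take $x$ satisfying (6). In an optimal matching for $g(x)$, replace each edge $e$ by $(e,\tilde g_e(x))$. This gives a heavy matching $M$ of $H$. By (7), $x$ kills $A_e$ for every $e\in M$.

Apply $L_x$ to (8). The right side is nonnegative by (a) and (b). On the left side, (a) gives $L_x(\Delta)\ge L_x(Z)$ and $L_x(\Delta1_{A_e})\le2^bL_x(A_e)=0$ for $e\in M$. Since $w_0-w(M)\le-1$, the left side is at most $-L_x(Z)<0$.

This contradiction shows that the size exceeds $2^{n^{0.1}}$, and $n=\Theta(k^{1/12})$. ∎

## 6 Conclusions

Table 1 summarizes the size needed for $\mathrm{XOR}_k$, with strategies among the standard seven and no function symbols in annotations.

*Table 1: Succinctness results*

| Programs | Strategies | Size |
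|---|---|---|
| $HPP_1$ with variables | any mixed set | polynomial |
| $HPP_2$ with variables | any other set | at least $2^{k^c}$ |
| ground $HPP_2$ | all seven | at least $2^{k^c}$ |
| ground $HPP_3$ | *inc* | polynomial |

For ground programs, the boundary found in [1] between two and three atoms is thus also a gap in succinctness, whether or not P = NP. Corollary 1 shows that the short proofs of [1, Theorem 8] have no polynomial-time checkable counterpart for mixed strategies with annotation variables, unless NP = coNP.

The counter of Section 3 follows an idea of Etessami et al. [3], who proved least fixpoints hard to compute for monotone maps given by unrestricted Boolean circuits. Bordeaux et al. [22] obtained related hardness for bound propagation from integer rounding. Our counter uses only continuous monotone operations, with a folding map familiar from neural networks [4]. The pair $\{igc,ncd\}$ corresponds to negation-free Łukasiewicz programs with disjunction in rule bodies, whose exact complexity was left open by Blondeel et al. [21].

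Lower bounds for monotone real circuits go back to Pudlák and to Haken and Cook [7], and $\mathrm{XOR}_k$ is known to be hard for them [15]. Matching gates add real power, since matching itself needs monotone Boolean circuits of exponential size [16]. The closest work on strong gates that we know concerns linear programs. Oliveira and Pudlák [17] introduced such gates, and Sheshadri [18] proved lower bounds for circuits of them when the bit length of their data is charged. The perfect matching polytope of general graphs, however, has no small linear formulation [20], and Theorem 4 allows arbitrary real values. Grochow's bounds [19] concern projections of formal polynomials.

Several ingredients of Section 5 are adapted from earlier work. The gate-by-gate rounding follows the approximation method as used in [7]. The use of local distributions with spread sets comes from [13, 15]. The dimension count in Step 2 is modelled on the rank method of [14], and the two-way splitting recalls [23].

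We have not optimized the exponent. We also leave open whether three-atom heads can be eliminated at polynomial cost when variables and mixed strategies are both available.
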